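# The $n^{5/4}$ Threshold for Semidefinite Reconstruction of Random Diploid Genomes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Unphased pairwise distances do not determine the 3D structure of a diploid genome. Belyaeva, Kubjas, Sun and Uhler showed that distances between neighboring beads and a few higher-order contacts can restore identifiability, and they proposed a semidefinite program (SDP) for the reconstruction. We determine how many contacts the convex form of this program needs in the noiseless setting. Our model is a random genome with $n$ loci in a ball and boundedly many chromosomes of comparable length, in which the conditional density of each locus given the others is bounded above and below. We prove that with $o(n^{5/4})$ contacts, of any orders and chosen in any way that is independent of the configuration, the SDP has spurious optimal solutions with high probability. Conversely, $M$ random 3-way contacts give exact recovery with high probability if $M/n^{5/4}\to\infty$. For $Cn\log n\le M=o(n^{5/4})$, these contacts leave on the order of $n^5/M^4$ loci unrecovered, although the data already determine the configuration. We also construct an open set of configurations on which the SDP recovers no locus even from all contacts of all orders.

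## 1. Introduction

The folding of chromosomes inside the nucleus affects which genes a cell expresses. Hi-C [11] measures how often two genomic loci touch, and assays such as SPRITE [12] also detect contacts among three or more loci. Distance-based methods turn these counts into distances and search for points in $\mathbb R^3$ that realize them, often by semidefinite programming [15, 6].

In a diploid organism, locus $i$ corresponds to two beads $x_i^*,y_i^*\in\mathbb R^3$, and the experiments usually cannot tell them apart [3]. Belyaeva, Kubjas, Sun and Uhler [2] model the resulting unphased pairwise data by
$$D^*_{ij}=\|x_i^*-x_j^*\|^2+\|x_i^*-y_j^*\|^2+\|y_i^*-x_j^*\|^2+\|y_i^*-y_j^*\|^2 .$$
A *contact* is a set $T\subseteq[n]$ of order $|T|\ge3$. In their model it supplies the value
$$D_T^*=\min_{z_i\in\{x_i^*,y_i^*\}}V(z),\qquad V(z)=\sum_{i\in T}\|z_i-\bar z\|^2,$$
where $\bar z$ is the centroid of the $z_i$. They prove that pairwise and neighboring distances generically leave infinitely many solutions. The solution becomes generically unique when each chromosome end lies in a triple with $D_T^*=0$ [2, Theorem 4.1]. They then propose an SDP and test it numerically, using either all triples or a random sample.

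Later work of Cifuentes, Draisma, Henriksson, Korchmaros and Kubjas [4] establishes finite identifiability for other contact models, and applies an SDP to the phased beads only. For ordinary distance geometry, exactness of the SDP is known to be stronger than identifiability [14, 5], and it has been proved for random geometric graphs [8]. We know of no previous recovery guarantee or lower bound for the unphased SDP.

In this paper, we ask how far the identifiability results of [2] extend to the algorithm. For a class of random configurations that includes the uniform model simulated in [2], the required number of contacts has order $n^{5/4}$. The lower bound holds for every family of contacts fixed in advance, whatever their orders (Section 3, Theorem 3.1). Uniformly random triples attain it (Section 4, Theorem 4.1). No such guarantee holds for all generic configurations (Proposition 3.4). The threshold is a cost of convexity, since a nonconvex postprocessing step succeeds with $O(n\log n)$ random triples (Section 5, Corollary 5.1).

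Informally, the exponent arises as follows. A short stretch of a chromosome pair can swing out of $\mathbb R^3$ while the other beads stay fixed. If each locus lies in about $d$ contacts, this motion escapes detection when, at each end of the stretch, two particular planes agree up to an angle $1/d$. Each coincidence has probability of order $d^{-2}$. Such stretches therefore disappear when $nd^{-4}\ll1$.

## 2. The semidefinite relaxation

The loci $1,\dots,n$ are divided into intervals called chromosomes. Consecutive loci on one chromosome are *neighbors*. Let $\Omega$ be a family of contacts. The variable in [2, Section 5] is the centered Gram matrix $G\succeq0$ of points $x_i,y_i\in\mathbb R^{2n}$, and the objective is $\operatorname{tr}G$. Linear equations fix all $D_{ij}$, all $\|x_i-y_i\|^2$, and $\|x_i-x_j\|^2$ and $\|y_i-y_j\|^2$ for neighbors $i,j$, at their true values.

The equation $\min V(z)=D_T^*$ is not convex. We study its convex form
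$$V(z)\ge D_T^*\quad\text{for all }T\in\Omega\text{ and all choices }z_i\in\{x_i,y_i\},\ i\in T.\tag{2.1}$$
The pairwise data fix the sum of the $2^{|T|}$ values $V(z)$. In the space of these values, (2.1) therefore describes a simplex, which is the convex hull of the set where $\min V(z)=D_T^*$. For the same reason, when the linear equations hold, the slack-variable penalty used in [2] is smallest exactly when (2.1) holds. A similar replacement of unsigned measurements by inequalities underlies PhaseMax [1, 7].

The equations fix the sum of all squared distances, and hence $\operatorname{tr}G$. Thus every feasible point is optimal.

Put $c_i=(x_i^*+y_i^*)/2$, $u_i=(x_i^*-y_i^*)/2$ and $\hat u_i=u_i/\|u_i\|$. We assume that the $c_i$ affinely span $\mathbb R^3$. Since
$$D_{ij}^*=4\left(\|c_i-c_j\|^2+\|u_i\|^2+\|u_j\|^2\right),$$
the midpoints of any feasible point are congruent to the true ones (compare [2, Theorem 2.1]). After an isometry, we have $x_i=c_i+w_i$ and $y_i=c_i-w_i$ with $w_i\in\mathbb R^{2n}\supset\mathbb R^3$. The linear equations become
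$$\|w_i\|=\|u_i\|,\qquad w_i\cdot w_j=u_i\cdot u_j,\qquad (c_j-c_i)\cdot(w_j-w_i)=(c_j-c_i)\cdot(u_j-u_i)\tag{2.2}$$
for all $i$ and all neighbors $j$ of $i$.

Let $\pi$ be the orthogonal projection onto $\mathbb R^3$. The error $a_i=\pi w_i-u_i$ is an affine function of $G$. Locus $i$ is *recovered* if $a_i=0$ at every feasible point. We write $N$ for the number of loci that are not recovered.

We call signs $\sigma\in\{\pm1\}^T$, and the beads $c_i+\sigma_iu_i$, *active* if they attain $D_T^*$.

**Lemma 2.1.** *Every feasible point satisfies the following.*

*(a) $u_i\cdot a_i\le0$, with equality only if $w_i=u_i$.*

*(b) If $i,j$ are neighbors, then $(c_j-c_i)\cdot(a_j-a_i)=0$. If also $a_j=0$, then $a_i$ is orthogonal to $u_j$ and to $c_j-c_i$.*

*(c) If $T\in\Omega$ has active signs $\sigma$ and active centroid $\bar z$, then*
$$L_T(a):=\sum_{i\in T}\sigma_i\,a_i\cdot(\bar z-c_i)\le0 .$$

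*Proof.* The equation $\|w_i\|=\|u_i\|$ gives $2u_i\cdot a_i=-\|w_i-u_i\|^2$, which proves (a). Part (b) follows from (a) and (2.2). A centroid minimizes the sum of squared distances, so (2.1) gives
$$D_T^*\le\sum_{i\in T}\|c_i+\sigma_iw_i-\bar z\|^2=D_T^*-2L_T(a).\qquad\square$$

By (a), $N=0$ exactly when the true Gram matrix is the only solution. Also by (a), every point in the relative interior of the feasible set has $a_i\ne0$ at all $N$ unrecovered loci.

Suppose that $z_i=c_i+\sigma_iw_i$, while the other beads chosen for $T$ are fixed in $\mathbb R^3$ and have centroid $v$. Their contribution to $V$ is constant, and $z_i$ adds $(1-1/|T|)\|z_i-v\|^2$. Hence
$$V(z)=\text{const}-2(1-1/|T|)\,\sigma_i\,\pi w_i\cdot(v-c_i).\tag{2.3}$$

For neighbors $i,j$ in general position, let $\nu_{ij}$ be the unit normal of the plane through $c_i,x_j^*,y_j^*$, oriented so that $\nu_{ij}\cdot u_i>0$. This plane and the perpendicular bisector of $x_i^*,y_i^*$ bound the double wedge
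$$W_{ij}=\{v\in\mathbb R^3:\ (\hat u_i\cdot(v-c_i))(\nu_{ij}\cdot(v-c_i))<0\}.$$

**Lemma 2.2.** *Let $j$ be a neighbor of $i$, and let $\{i,k,k'\}\in\Omega$. If $j,k,k'$ are recovered and the midpoint $v$ of the active beads at $k,k'$ lies in $W_{ij}$, then $i$ is recovered.*

*Proof.* Lemma 2.1 gives $a_i=-s\nu_{ij}$ with $s\ge0$. By (2.3), the active sign satisfies $\sigma_iu_i\cdot(v-c_i)>0$, so $\sigma_i\nu_{ij}\cdot(v-c_i)<0$. Feasibility and (2.3) give $\sigma_ia_i\cdot(v-c_i)\le0$. Thus $s=0$. $\square$

We now specify the random model. Let $\mathbb B$ be the closed unit ball, let $\theta_i=(x_i^*,y_i^*)$, and let $\mu$ be the uniform probability measure on $\mathbb B^2$.

**Definition 2.3.** A random configuration is *$\Lambda$-regular* if each chromosome has at least $n/\Lambda$ loci and, for each $i$, the conditional law of $\theta_i$ given all other loci has $\mu$-density between $1/\Lambda$ and $\Lambda$.

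Independent uniform beads satisfy the density condition. So do Gaussian chains of fixed step size confined to $\mathbb B$.

By the chain rule, the conditional density of $\theta_J=(\theta_j)_{j\in J}$ given any loci outside $J$ lies between $\Lambda^{-|J|}$ and $\Lambda^{|J|}$. In particular, among disjoint groups of $k$ loci, the number that fall in a given set of $\mu^k$-measure $p$ dominates a binomial variable with success probability $\Lambda^{-k}p$. Almost surely the beads are in general position and the active signs are unique.

Below, $C$ and $\gamma$ denote positive constants that depend only on $\Lambda$ and may change between occurrences. Constants in $O(\cdot)$ within proofs are absolute. In probabilistic statements, $n$ is sufficiently large in terms of $\Lambda$. The standard basis of $\mathbb R^3$ is $f_1,f_2,f_3$.

## 3. Failure of recovery from higher-order contacts

The main result of this section is the following lower bound.

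**Theorem 3.1.** *Let the configuration be $\Lambda$-regular and let $M\ge n$. Let $\Omega$ consist of at most $M$ contacts of arbitrary orders, chosen independently of the configuration. For $0<\eta\le\gamma$, with probability at least*
$$1-C\eta-\exp(-\gamma\eta^4n^5/M^4),$$
*there are at least $\gamma\eta^4n^5/M^4$ loci $i$ for which some optimal solution has $\|a_i\|\ge\gamma$. In particular, if $M=o(n^{5/4})$, then $\mathbb P(N=0)\to0$.*

The proof uses two lemmas. Lemma 3.2 constructs a motion of two adjacent loci, and Lemma 3.3 bounds the probability that a contact prevents it.

Put $\delta=1/(100\Lambda)$ and $r=\delta/2$. Fix $\kappa>0$ sufficiently small in terms of $\delta$, and let $0<\varepsilon\le\kappa$. Four consecutive loci on a chromosome, relabeled $0,1,2,3$, form a *hinge* if
$$\|c_\ell-(1-\delta)f_\ell\|\le\kappa\quad(\ell=1,2),\qquad\|u_1-rf_1\|\le\kappa r,\qquad\|u_2+rf_2\|\le\kappa r,\tag{3.1}$$
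and
$$\|\nu_{10}-\hat u_1\|\le\varepsilon,\qquad\|\nu_{23}-\hat u_2\|\le\varepsilon.\tag{3.2}$$
A contact $T$ *locks* the hinge if it contains exactly one locus $\ell\in\{1,2\}$, and some choice of true beads on $T\setminus\{\ell\}$ has centroid $v$ with $|\hat u_\ell\cdot(v-c_\ell)|<6\varepsilon$.

**Lemma 3.2.** *If no contact in $\Omega$ locks a hinge, then some feasible point has $\|a_1\|=r$.*

*Proof.* Write $\nu_1=\nu_{10}$, $\nu_2=\nu_{23}$ and $e=c_2-c_1$. Both $e\cdot\nu_1$ and $e\cdot\nu_2$ equal $-(1-\delta)+O(\kappa)$. Set
$$s_1=r,\qquad s_2=r\,\frac{e\cdot\nu_1}{e\cdot\nu_2}=r(1+O(\kappa)),\qquad b_\ell=u_\ell-s_\ell\nu_\ell .$$
Then $\|b_\ell\|=O(\kappa r)$. The $2\times2$ matrix $(u_\ell\cdot u_{\ell'}-b_\ell\cdot b_{\ell'})$ equals $r^2(I+O(\kappa))$, so it is the Gram matrix of two vectors $h_1,h_2$ orthogonal to $\mathbb R^3$.

Let $w_\ell=b_\ell+h_\ell$ for $\ell=1,2$, and let $w_i=u_i$ at all other loci. The norms are correct, and (2.2) holds for the neighbors $1,2$ by construction. It holds for $0,1$ because $\nu_1$ is orthogonal to $u_0$ and $c_1-c_0$, and likewise for $2,3$. It remains to verify (2.1) for contacts that meet $\{1,2\}$.

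Suppose that $T$ contains exactly one $\ell\in\{1,2\}$. Fix the other beads, with centroid $v$. We have
$$b_\ell=(\|u_\ell\|-s_\ell)\hat u_\ell+s_\ell(\hat u_\ell-\nu_\ell),\qquad \big|\|u_\ell\|-s_\ell\big|\le\|u_\ell\|/2,\qquad\|v-c_\ell\|\le2 .$$
Since $T$ does not lock the hinge,
$$|b_\ell\cdot(v-c_\ell)|\le\|u_\ell\|\left(\tfrac12|\hat u_\ell\cdot(v-c_\ell)|+3\varepsilon\right)\le|u_\ell\cdot(v-c_\ell)|.$$
By (2.3), the minimum of $V$ over $\sigma_\ell$ has not decreased.

Suppose now that $T$ contains both loci. Fix the other beads, and let $p\in\mathbb B$ be the centroid of these beads together with $c_1,c_2$. Expanding $V(z)=\sum\|z_i\|^2-\|\sum z_i\|^2/|T|$ gives
$$V=A+2\sum_{\ell=1}^2\sigma_\ell\,\pi w_\ell\cdot(c_\ell-p)-\frac2{|T|}\sigma_1\sigma_2\,u_1\cdot u_2,$$
where $A$ does not depend on $\sigma_1,\sigma_2$ and is the same for the true and the new configuration. All four new values are at least $A-O(\kappa r)$. The smallest true value is at most
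$$A-2r\big(2(1-\delta)-(f_1+f_2)\cdot p\big)+O(\kappa r)\le A-r+O(\kappa r),$$
because $2(1-\delta)-\sqrt2>1/2$. Hence (2.1) holds. $\square$

**Lemma 3.3.** *Condition on values of $\theta_0,\dots,\theta_3$ that form a hinge. A fixed contact with $j$ loci outside $\{0,1,2,3\}$ locks the hinge with probability at most $C\varepsilon j3^{-j}$.*

*Proof.* Suppose that $T$ contains $1$ but not $2$, and put $g=\hat u_1$. The other case is the same with $g=-\hat u_2$. Locking requires $|g\cdot(v-c_1)|<6\varepsilon$, which implies $1-g\cdot v\le2\delta$.

If $j=0$, then $T=\{0,1,3\}$. Either bead $z_3$ lies in the plane through $c_2$ with normal $\nu_{23}$, so $f_2\cdot z_3\ge1-2\delta$. Thus $g\cdot z_3\le2\sqrt\delta+O(\kappa)\le1/4$ and $g\cdot v\le5/8$, and locking is impossible.

Let $j\ge1$, so that $|T|-1\le j+2\le3j$. Fix one of the at most $2^{j+2}$ choices of beads. Let $Y$ be the sum of $1-g\cdot z$ over the $j$ chosen beads outside the hinge. Since $1-g\cdot z\ge0$ on $\mathbb B$, locking forces $Y\le6j\delta$. It also forces $Y$ into a fixed interval of length at most $36j\varepsilon$.

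Under $\mu^j$, the summands of $Y$ are independent and nonnegative, with densities at most $1$. For $y\le6j\delta$, the density of $Y$ at $y$ is therefore at most
$$y^{j-1}/(j-1)!\le(6\delta)^{j-1}\mathrm e^j.$$
The probability of locking is at most $2^{j+2}\Lambda^j\cdot36j\varepsilon\,(6\delta)^{j-1}\mathrm e^j$. The claim follows from $12\mathrm e\Lambda\delta<1/3$. $\square$

*Proof of Theorem 3.1.* We may condition on $\Omega$. We first show that hinges have $\mu^4$-measure at least $\gamma_0\varepsilon^4$ for a constant $\gamma_0>0$.

Condition (3.1) has positive measure, independent of $\varepsilon$. Given $\theta_1,\theta_2$ satisfying it, choose orthonormal vectors $t,t'\perp\hat u_1$. Require $x_0^*$ and $y_0^*$ to lie within $\delta/40$ of $c_1+\delta t/4$ and $c_1+\delta t'/4$, respectively. Require also that both lie within $\delta\varepsilon/100$ of the plane $c_1+\hat u_1^\perp$. These two regions lie in $\mathbb B$, each has volume at least $\gamma\varepsilon$, and the requirements imply $\|\nu_{10}-\hat u_1\|\le\varepsilon$. Treating locus $3$ in the same way proves the claim.

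Fix a measurable set $H$ of hinges of measure exactly $\gamma_0\varepsilon^4$. Divide the first chromosome into disjoint windows of four consecutive loci, discarding any remainder. By the Chernoff bound, at least $\gamma n\varepsilon^4$ windows lie in $H$, except with probability $\exp(-\gamma n\varepsilon^4)$.

A contact of order $k$ meets at most $k$ windows. For any window it can lock, $k-3\le j\le k$. By Lemma 3.3, the expected number of windows in $H$ that it locks is at most $C\varepsilon^5k^23^{-k}\le C\varepsilon^5$. By Markov's inequality, at most $\gamma n\varepsilon^4/2$ windows in $H$ are locked, except with probability $C\varepsilon M/n$.

Take $\varepsilon=\eta n/M$ and apply Lemma 3.2 to each remaining window. For the last assertion, let $\eta\to0$ so slowly that $\eta^4n^5/M^4\to\infty$. $\square$

Without a distributional assumption, the relaxation can fail at every locus, however many contacts are measured.

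**Proposition 3.4.** *For every $n\ge4$ and $0<\varepsilon<1$, there is a nonempty open set of configurations for which the SDP with all contacts of all orders has an optimal solution with $\|\pi w_i\|\le\varepsilon\|u_i\|$ for all $i$. On this set, $N=n$.*

*Proof.* Choose unit vectors $u_i$ successively, with $u_{i+1}$ generic in $u_i^\perp$. They are pairwise nonparallel, and $u_i\cdot u_j\ne0$ whenever $|i-j|\ge2$. Choose distinct $c_i$, affinely spanning $\mathbb R^3$, with $(c_{i+1}-c_i)\cdot(u_{i+1}-u_i)=0$.

For a configuration near this one, put $b_1=0$, and let $b_{i+1}-b_i$ be the projection of $u_{i+1}-u_i$ onto the direction $c_{i+1}-c_i$. Let $U$ be the tridiagonal part of the Gram matrix of the $u_i$. The $b_i$ are near zero, and $U-(b_i\cdot b_j)$ is near the identity. Hence there are $w_i\in\mathbb R^{n+3}$ with Gram matrix $U$ and $\pi w_i=b_i$. They satisfy (2.2).

At the initial configuration, the $w_i$ are orthogonal to each other and to $\mathbb R^3$. Every new value of $V$ on $T$ then equals the average of the $2^{|T|}$ true values. The true values are not all equal, because for $i=\min T$ and $j=\max T$ the coefficient of $\sigma_i\sigma_j$ is $-2u_i\cdot u_j/|T|\ne0$. Thus all inequalities (2.1) are strict, and by continuity they hold nearby. $\square$

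## 4. Exact recovery from random 3-way contacts

We next show that Theorem 3.1 is sharp.

**Theorem 4.1.** *Let the configuration be $\Lambda$-regular. Include each triple in $\Omega$ with probability $q=M/\binom n3$, independently of the other triples and of the configuration. If $Cn\log n\le M\le n^{3/2}$, then there is an event $\mathcal E$ with $\mathbb P(\mathcal E)\ge1-1/n$ and*
$$\mathbb E[N\mathbf 1_{\mathcal E}]\le Cn^5/M^4 .$$
*Consequently, $\mathbb P(N=0)\to1$ whenever $M/n^{5/4}\to\infty$.*

Since $|\Omega|\le2M$ with high probability, Theorems 3.1 and 4.1 show that $N$ has order $n^5/M^4$ in probability when $Cn\log n\le M=o(n^{5/4})$.

The proof needs four lemmas. Lemma 4.2 finds sampled triples with prescribed geometry. Lemma 4.3 shows that certain special loci force one another to be recovered. Lemma 4.4 extends recovery to a set of loci spread over all of $\mathbb B^2$. Lemma 4.5 bounds the probability that a wedge is hard to hit.

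Put $d=qn^2$, so that $6M/n\le d\le7M/n$ and $qn\le1$. Divide each chromosome into *blocks* of three consecutive loci, leaving at most two loci over. Write $B(1),B(2),B(3)$ for the loci of a block $B$.

**Lemma 4.2.** *Let $H\subseteq J\subseteq[n]$ with $|H|\le2$ and $|J|\le n/20$, and fix $t\in\{1,2,3\}$. For $h\in H$, let $E_h\subseteq(\mathbb B^2)^6$ depend measurably on $\theta_J$. Call $h$ served if there are distinct blocks $B,B'$, disjoint from $J$, with $(\theta_B,\theta_{B'})\in E_h$ and $\{h,B(t),B'(t)\}\in\Omega$. Then*
$$\mathbb P(\text{no }h\in H\text{ is served}\mid\theta_J)\le\exp\Big(-\gamma d\sum_{h\in H}\mu^6(E_h)\Big).$$

*Proof.* Let $K=\lfloor n/8\rfloor$, and choose $2K$ distinct blocks $B_i,B_i'$ disjoint from $J$, indexed by $i\in\mathbb Z/K\mathbb Z$. Put $Y_{ij}=\sum_h\mathbf 1_{E_h}(\theta_{B_i},\theta_{B_j'})\le2$. Given the whole configuration, the probability that no $h$ is served is at most
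$$\exp\Big(-q\sum_{i,j}Y_{ij}\Big)\le\frac1K\sum_{s}\prod_i\exp(-qKY_{i,i+s}),$$
by Jensen's inequality. The factors in each product involve disjoint blocks. Since $2qK\le1$, each factor has conditional expectation, given all loci outside its two blocks, at most $1-\frac12\Lambda^{-6}qK\sum_h\mu^6(E_h)$. Integrating the factors one at a time proves the lemma. $\square$

We now define the special loci. Read indices $\ell$ modulo $3$. For $\omega\in\{\pm1\}^3$, put
$$p_\ell(\omega)=\tfrac14(\omega_\ell f_\ell+2\omega_{\ell+1}f_{\ell+1}),\qquad g_\ell(\omega)=\tfrac14(-\omega_{\ell+1}f_{\ell+1}+\omega_{\ell+2}f_{\ell+2}).$$
The points $p_\ell(\omega)$ are twelve *sites*, each of which determines its index $\ell$. The triangle $p_1(\omega),p_2(\omega),p_3(\omega)$ has centroid $\omega/4=p_\ell(\omega)+g_\ell(\omega)$. Each site lies in two of these eight triangles, and its two vectors $g_\ell$ form an orthogonal basis of $f_\ell^\perp$.

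Let $\xi>0$ be a small absolute constant. For a site $p$ of index $\ell$ and signs $s,\tau$, put $o(p,s)=p+s\xi f_{\ell-1}$. Locus $i$ has *type* $(p,s,\tau)$ if
$$\|c_i-o(p,s)\|\le\xi^2,\qquad\|\tau u_i-\xi^3f_\ell\|\le\xi^5 .$$
Let $p'$ be the reflection of $p$ in $f_\ell^\perp$, which is again a site. A block is *seeded* if its first two loci have types $(p,s,+)$ and $(p',s,-)$ for some $p,s$. These two loci are called *seeds*.

**Lemma 4.3.** *With probability at least $1-n^{-2}$, all seeds are recovered.*

*Proof.* Let $A(p,s)$ be the set of seeds of type $(p,s,\pm)$. Except with probability $\mathrm e^{-\gamma n}$, all 24 sets have at least $\gamma n$ elements. Fix such a configuration, and write $s_i,\tau_i$ for the signs in the type of a seed $i$. For arbitrary vectors $a_i\in\mathbb R^3$ indexed by the seeds, define
$$\|a\|_*=\max_{p,s}\frac1{|A(p,s)|}\sum_{i\in A(p,s)}\|a_i\|.$$

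For each $\omega$, draw independent seeds $i,j,k$ at the sites $p_1(\omega),p_2(\omega),p_3(\omega)$. To draw a seed at $p$, first choose $s$ uniformly and then choose a uniform element of $A(p,s)$. Denote the expectation by $\mathbb E_\omega$, and set
$$\Phi(a)=\sum_\omega\mathbb E_\omega\big[L_{\{i,j,k\}}(a)_+\big]=\sum_T\rho_T\,L_T(a)_+ ,$$
where $0\le\rho_T\le Cn^{-3}$.

*Step 1: $\Phi$ is small at feasible points.* Let $\chi_T=\mathbf 1_{T\in\Omega}$ and
$$Z=\sup_{\|a\|_*\le1}\Big|\sum_T(\chi_T/q-1)\rho_TL_T(a)_+\Big|.$$
We use the standard symmetrization and contraction inequalities [9, Section 6.1 and Theorem 4.12]. Together they say that, for independent bounded random functions $Y_T$, independent uniform signs $\epsilon_T$, and a convex increasing function $F$,
$$\mathbb EF\Big(\sup_a\Big|\sum_T\big(Y_T(a)_+-\mathbb E[Y_T(a)_+]\big)\Big|\Big)\le\mathbb EF\Big(4\sup_a\Big|\sum_T\epsilon_TY_T(a)\Big|\Big).$$

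Take $Y_T=\chi_T\rho_TL_T/q$. If $\|a\|_*\le1$, then $\sum_i\|a_i\|\le n$. The supremum on the right is therefore at most $(C_1/d)\max|X|$ for a constant $C_1\ge1$. Here the maximum is over at most $3n$ sums, one for each coordinate of each $a_i$, of the form
$$X=\sum_{T\ni i}\epsilon_T\chi_T\beta_T$$
with deterministic $|\beta_T|\le1$. For $0\le\lambda\le1$,
$$\mathbb E\,\mathrm e^{\pm\lambda X}\le\big(1+q(\cosh\lambda-1)\big)^{n^2}\le\mathrm e^{d\lambda^2}.$$
Choosing $F(z)=\exp(\lambda dz/(4C_1))$ and $\lambda=\xi/(8C_1)$ gives $\mathbb P(Z>\xi)\le6n\,\mathrm e^{-d\lambda^2}\le n^{-3}$.

Assume that $Z\le\xi$, and let $a$ come from any feasible point. By Lemma 2.1(c), $\chi_TL_T(a)_+=0$ for all $T$. Hence
$$\Phi(a)\le\xi\|a\|_*.\tag{4.1}$$

*Step 2: the components orthogonal to $f_\ell$ are small.* Fix $\omega$ and seeds $i,j,k$ as above. For every choice of beads at $j$ and $k$, their midpoint $v$ satisfies
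$$f_1\cdot(v-c_i)=s_j\xi/2+O(\xi^2).$$
By (2.3), the active sign at $i$ is $\tau_is_j$. Cyclically, the other two active signs are $\tau_js_k$ and $\tau_ks_i$. Put $\alpha_i=\tau_ia_i\cdot g_1(\omega)$, $\alpha_j=\tau_ja_j\cdot g_2(\omega)$ and $\alpha_k=\tau_ka_k\cdot g_3(\omega)$. Then
$$L_{\{i,j,k\}}(a)=s_j\alpha_i+s_k\alpha_j+s_i\alpha_k+O\big(\xi(\|a_i\|+\|a_j\|+\|a_k\|)\big).$$

Multiply by the indicator of $s_j=\operatorname{sign}\alpha_i$, where $\operatorname{sign}0=1$, and take $\mathbb E_\omega$. The first term gives $\frac12\mathbb E_\omega|\alpha_i|$. The second gives zero, since $s_k$ has mean zero and is independent of $i,j$. The third gives $\frac12\mathbb E_\omega[s_i]\,\mathbb E_\omega[\alpha_k]=0$. The left side is at most $\Phi(a)$, so (4.1) yields $\mathbb E_\omega|\alpha_i|=O(\xi)\|a\|_*$.

The same argument applies at every vertex of every triangle. The two vectors $g_\ell$ at a site span $f_\ell^\perp$. Thus, on each $A(p,s)$, the component of $a_i$ orthogonal to $f_\ell$ has average norm $O(\xi)\|a\|_*$.

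*Step 3: the components along $f_\ell$ are small.* Let $i,j$ be the first and second seeds of a block, at sites of index $\ell$. We have $\hat u_i=f_\ell+O(\xi)$, $\hat u_j=-f_\ell+O(\xi)$ and $c_j-c_i=\pm f_\ell/2+O(\xi)$. Lemma 2.1(a,b) gives
$$f_\ell\cdot a_i\le O(\xi)\|a_i\|,\qquad-f_\ell\cdot a_j\le O(\xi)\|a_j\|,\qquad|f_\ell\cdot(a_i-a_j)|\le O(\xi)(\|a_i\|+\|a_j\|).$$
Hence $|f_\ell\cdot a_i|$ and $|f_\ell\cdot a_j|$ are both $O(\xi)(\|a_i\|+\|a_j\|)$.

The blocks pair $A(p,s)$ bijectively with $A(p',s)$. Averaging and using Step 2, we obtain $\|a\|_*\le O(\xi)\|a\|_*$. The implied constant is absolute, so for small $\xi$ this forces $\|a\|_*=0$. $\square$

Let $j,i$ be the second and third loci of a seeded block, where $j$ has type $(p,s,-)$. We call $i$ an *anchor* if
$$\|c_j-o(p,s)\|\le\xi^2/2\qquad\text{and}\qquad|\hat u_i\cdot(o(p,s)-c_i)|\ge1/8 .$$

**Lemma 4.4.** *(a) With probability at least $1-2n^{-2}$, all seeds and anchors are recovered.*

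*(b) For almost every $\theta\in\mathbb B^2$, the pairs $(\theta',\theta'')$ for which a block with values $(\theta',\theta'',\theta)$ ends in an anchor have $\mu^2$-measure at least $\gamma$.*

*Proof.* Let $i$ be an anchor. Consider the two balls of radius $\xi^2/4$ centered at $c_j\pm\frac38\xi^2\nu_{ij}$. They lie on opposite sides of the plane $c_i+\nu_{ij}^\perp$, which contains $c_j$, and on the same side of $c_i+\hat u_i^\perp$. Thus one of them lies in $W_{ij}$.

The concentric ball of radius $\xi^2/8$ lies within $\xi^2$ of $o(p,s)$. Let $E_i$ consist of the pairs of seeded blocks whose first loci have midpoints in this smaller ball. Then $\mu^6(E_i)\ge\gamma$, and all beads of those two loci lie in the larger ball.

Apply Lemma 4.2 with $t=1$, $H=\{i\}$ and $J$ the block of $i$. All anchors are served, except with probability $n\mathrm e^{-\gamma d}\le n^{-2}$. Lemmas 4.3 and 2.2 now give (a).

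For (b), the set of sites is centrally symmetric, and for every unit vector $\hat u$ some site has $\hat u\cdot p\ge1/(2\sqrt3)>1/4$. Hence every plane is at distance at least $1/4$ from some site. Choose such a site for the bisector plane of $\theta$. The remaining conditions concern only $\theta',\theta''$ and have a fixed positive measure. $\square$

For neighbors $i,j$, let $\psi(\theta_i,\theta_j)$ be the $\mu^2$-measure of the pairs $(\theta_k,\theta_{k'})$ for which the active beads of $\{i,k,k'\}$ at $k,k'$ have their midpoint in $W_{ij}$.

**Lemma 4.5.** *For all $\varepsilon>0$, we have $\mu^2\{\psi\le\varepsilon\}\le C\varepsilon^2$. Consequently, $\int\mathrm e^{-t\psi}\,d\mu^2\le Ct^{-2}$ for $t>0$.*

*Proof.* Write $c,u,\nu,W$ for $c_i,u_i,\nu_{ij},W_{ij}$. Let $\mathsf m$ be the law of the midpoint of two independent uniform points of $\mathbb B$.

*Step 1: $\psi\ge\gamma\,\mathsf m(W)$.* There is a point $y\in\mathbb B$ with
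$$\|y-(c\pm u)\|^2\ge\|u\|^2+1/16$$
for both signs. If $\|u\|\le1/4$, take a point farthest from $c$. Otherwise take $y=c+\|u\|t$, where $t\perp u$ is a unit vector with $t\cdot c\le0$. This point lies in $\mathbb B$ because $\|c\|^2+\|u\|^2\le1$.

Suppose that $x_k^*,x_{k'}^*$ lie within $\zeta$ of $c$, and that $y_k^*,y_{k'}^*$ lie within $\zeta$ of $y$. The quantity $3V$ is the sum of the three squared distances. It is $2\|u\|^2+O(\zeta)$ if $x_k^*,x_{k'}^*$ are chosen, and at least $2\|u\|^2+1/16-O(\zeta)$ otherwise. So $x_k^*,x_{k'}^*$ are active when $\zeta$ is a small absolute constant.

The condition on $y_k^*,y_{k'}^*$ has probability at least $\gamma$. The homothety with center $c$ and ratio $\zeta/2$ preserves $W$ and maps $\mathbb B$ into the part of $\mathbb B$ within $\zeta$ of $c$. Hence $\psi\ge\gamma(\zeta/2)^6\,\mathsf m(W)$.

*Step 2: the measure of a wedge.* The density of $\mathsf m$ at $v$ is proportional to the volume of $\{t:\|v\pm t\|\le1\}$. With $A=1-\|v\|^2$, this set contains a cylinder with axis along $v$, radius $\sqrt A/2$ and half-height $A/4$. The density is therefore at least $\gamma(1-\|v\|^2)^2$.

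For $b\ne0$, let $R(b)$ be the radius of the disc $\mathbb B\cap(c+b^\perp)$. Let $\varphi$ be the angle between $\hat u$ and $\nu$. The wedge is swept out by the planes $c+b_t^\perp$, where $b_t=(1-t)\hat u+t\nu$ and $0<t<1$. These planes rotate about a common axis with angular speed $\sin\varphi/\|b_t\|^2\ge\sin\varphi$.

In a section of radius $R$, the density is at least $\gamma R^4$ on the concentric disc of radius $R/2$. The integral over this smaller disc of the distance to the axis is at least $\gamma R^3$. Cylindrical coordinates give
$$\mathsf m(W)\ge\gamma\sin\varphi\int_0^1R(b_t)^7\,dt .$$
Now $R(b_t)^2\ge Q(t):=\|b_t\|^2-(c\cdot b_t)^2$, and $Q$ is a nonnegative quadratic polynomial. Simpson's rule gives $\int_0^1Q\ge(Q(0)+Q(1))/6$. By Jensen's inequality and Step 1,
$$\psi\ge\gamma\sin\varphi\,\max\{R(\hat u),R(\nu)\}^7.\tag{4.2}$$

*Step 3: integration.* The linear Blaschke–Petkantschin formula [13, Theorem 7.2.1] says that Lebesgue measure on pairs $x,y\in\mathbb R^3$ is proportional to
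$$\|(x-c)\times(y-c)\|\,d_Px\,d_Py\,dP .$$
Here $dP$ is the invariant measure on planes through $c$, and $d_P$ is area in $P$. Given $\theta_i$, the normal $\nu$ therefore has density at most $CR(\nu)^6$ on its hemisphere.

Put $R_0=R(\hat u)$, and split into the cases where the maximum in (4.2) lies in $[2^kR_0,2^{k+1}R_0)$. The set $\{\sin\varphi\le s\}$ has area at most $2\pi s^2$. Thus, under $\mu^2$,
$$\mathbb P(\psi\le\varepsilon\mid\theta_i)\le C\sum_{k\ge0}(2^kR_0)^6\frac{\varepsilon^2}{(2^kR_0)^{14}}\le C\varepsilon^2R_0^{-8}.$$

Finally, $R_0\le s$ implies $1-|c\cdot\hat u|\le s^2$. For each direction $\hat u$, this confines $c$ to two caps of volume $O(s^4)$. It also forces $\|u\|\le s^2$, because $|c\cdot\hat u|+\|u\|\le1$. Hence $\mu\{R_0\le s\}=O(s^{10})$, so $R_0^{-8}$ is integrable. This proves the first claim. The second follows from
$$\int\mathrm e^{-t\psi}\,d\mu^2=\int_0^\infty\mathrm e^{-s}\mu^2\{\psi\le s/t\}\,ds.\qquad\square$$

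*Proof of Theorem 4.1.* Let $\mathcal E$ be the event that all seeds and anchors are recovered. A *run* is a maximal interval of unrecovered loci within a chromosome. Fix an interval $I=[i,j]$ of length $L$ in a chromosome. We bound the probability that $\mathcal E$ holds and $I$ is a run.

The interval $[i+1,j-1]$ contains at least $L/3-2$ blocks, and none of them can be seeded. Hence all intervals with $L>n/(40\Lambda)$ together contribute at most $n^3\mathrm e^{-\gamma n}$ to $\mathbb E[N\mathbf 1_{\mathcal E}]$. Assume from now on that $L\le n/(40\Lambda)$. In particular, $I$ is not a whole chromosome.

Suppose first that $I$ contains no chromosome end. If $L=1$, Lemma 2.1(b) makes $a_i$ parallel to both $\nu_{i,i-1}$ and $\nu_{i,i+1}$. These vectors are almost surely linearly independent, so $I$ is almost surely not a run.

For $L\ge2$, apply Lemma 4.2 with $J=[i-1,j+1]$, $H=\{i,j\}$ and $t=3$. Let $E_i$ consist of the pairs of blocks ending in anchors whose active beads, in their triple with $i$, have midpoint in $W_{i,i-1}$. Define $E_j$ likewise using $W_{j,j+1}$. By Lemma 4.4(b),
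$$\mu^6(E_i)\ge\gamma\psi(\theta_i,\theta_{i-1}),\qquad\mu^6(E_j)\ge\gamma\psi(\theta_j,\theta_{j+1}).$$
If $\mathcal E$ holds and $I$ is a run, then by Lemma 2.2 neither $i$ nor $j$ is served.

The sets $\{i-1,i\}$ and $\{j,j+1\}$ and the blocks inside $[i+1,j-1]$ are disjoint. Integrating the bound of Lemma 4.2 over them successively, and using Lemma 4.5, gives
$$\mathbb P(\mathcal E,\ I\text{ is a run})\le\Lambda^4(Cd^{-2})^2(1-\gamma)^{L/3-2}\le Cd^{-4}\mathrm e^{-\gamma L}.$$

If $I$ contains a chromosome end, the same argument at its other endpoint gives $Cd^{-2}\mathrm e^{-\gamma L}$. There are at most $2\Lambda$ such intervals of each length. Since $d\le7\sqrt n$,
$$\mathbb E[N\mathbf 1_{\mathcal E}]\le C(nd^{-4}+d^{-2})\sum_{L\ge1}L\mathrm e^{-\gamma L}+n^3\mathrm e^{-\gamma n}\le Cnd^{-4}\le Cn^5/M^4 .$$
The last assertion follows from Markov's inequality. It extends to $M>n^{3/2}$ because adding contacts shrinks the feasible set. $\square$

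## 5. Completing a partial reconstruction

Below the threshold, the original equations $\min V(z)=D_T^*$ still determine the loci that the SDP misses. The procedure is a form of branch-and-prune [10] that needs no backtracking.

**Corollary 5.1.** *Assume the setting of Theorem 4.1, with $Cn\log n\le M\le n^{3/2}$. With probability tending to one, the data determine the configuration in $\mathbb R^3$ up to isometry. In exact arithmetic, it can be computed from any relative interior point of the feasible set by testing at most two candidates for each locus.*

*Proof.* The recovered loci can be read off from a relative interior point. Indeed, if $w_i\in\mathbb R^3$ there, then $\|\pi w_i\|^2$ attains its maximum over the feasible set in the relative interior. By strict convexity of the squared norm, $\pi w_i$ is constant on the feasible set, so $i$ is recovered. The converse is Lemma 2.1(a).

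With high probability, all seeds are recovered and every chromosome contains one. By Lemma 4.2, with high probability every locus $i$ also lies in a sampled triple $T=\{i,k,k'\}$ in which $k,k'$ are seeds outside $\{i-1,i,i+1\}$.

Suppose that a neighbor $j$ of $i$ has been located. The solutions $w_i\in\mathbb R^3$ of the equations (2.2) for this pair are $u_i$ and its mirror image
$$u_i'=u_i-2(u_i\cdot\nu_{ij})\nu_{ij}.$$
Given $\theta_i,\theta_k,\theta_{k'}$, the normal $\nu_{ij}$ has a density, so $u_i'$ has a density on the sphere of radius $\|u_i\|$. By (2.3), the points of this sphere with $\min V(z)=D_T^*$ almost surely lie on at most eight circles. Hence $u_i'$ almost surely violates that equation and can be discarded. Proceeding outward from the recovered loci locates every locus. $\square$

## 6. Discussion

For $\Lambda$-regular configurations and noiseless data, the convex form of the SDP in [2] has threshold $n^{5/4}$ for exact recovery. Neither a better design fixed in advance nor contacts of higher order can lower the exponent. In particular, measuring a bounded number of contacts at the chromosome ends, as the identifiability theorem of [2] suggests, does not suffice for this relaxation. On the other hand, $O(n\log n)$ random triples already recover all but a vanishing fraction of the loci, and Corollary 5.1 supplies the rest.

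The constants in our bounds are not optimized, so the theorems do not prescribe a sample size for a particular data set. We have not proved an upper bound of order $n^5/M^4$ for $n\ll M\ll n\log n$. The unconfined Brownian model of [2] is not $\Lambda$-regular, and its threshold may be different. Contacts chosen adaptively from a first reconstruction, and stability under noise, also remain open.
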